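# Three-Party Bound: An Optimal Communication Bound for Agnostic Learning from Distributed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When labeled data are held by several parties, learning a classifier requires communication. The cost of reaching excess risk $\varepsilon$ on noisy data was known to lie roughly between $1/\varepsilon$ and $(1/\varepsilon)^{2-2/(d+1)}$, where $d$ is the exponent of the growth function of the hypothesis class. This paper determines the exponent for every fixed number $k\ge3$ of parties: it is $2-4/(d+3)$. The main result is that three parties already force this exponent, even for randomized, improper protocols with unlimited interaction. The proof rests on a new inequality for three-party protocols with strongly dependent inputs. The matching protocol follows the idea of the GAN-to-Real (G2R) bound, which compares surrogate and real data only where a learned hypothesis disagrees with the optimal one.

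## 1 Introduction

Parties that cannot pool their data may exchange small surrogate datasets and train on those. If some hypothesis labels all the data correctly, $O(\log(1/\varepsilon))$ transmitted examples suffice for risk $\varepsilon$ [2, 7]. What is the cost when the labels are arbitrary and the output must come within $\varepsilon$ of the best hypothesis? The work of Kane, Livni, Moran and Yehudayoff [12] proves a lower bound of $\tilde\Omega(1/\varepsilon)$ and an upper bound of $\tilde O((1/\varepsilon)^{2-2/(d+1)})$, and leaves the correct dependence open. Both bounds are stated for two parties and extend to any fixed number. To our knowledge, no published work improves either exponent.

Our starting point is the G2R bound of Chang, Wang, Chou and Chang [4]. They observe that a supremum over all discriminators overstates the gap between synthetic and real data, because only the disagreement between the learned hypothesis and an optimal one matters. In distributed learning, this observation reduces the problem to choosing among a shortlist of hypotheses. We show that three parties cannot make this choice more cheaply than by linear sketching.

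Our contributions are the following:

1. We prove that three-party agnostic learning has communication exponent at least $2-4/(d+3)$. In particular, no exponent below $2$ works for all VC classes.

2. We prove the inequality behind this bound. It compares a real input distribution with a synthetic one on the sets produced by a protocol, although the two distributions have disjoint supports.

3. We show that the lower bound is optimal for every fixed $k\ge3$, by a protocol that uses:

    (a) a subsample that is accurate on small disagreement regions, and

    (b) synthetic data that match a few random discriminators.

## 2 Related Works

### 2.1 Learning from Distributed Data

The works of [2, 7] introduce multiparty models of distributed classification. The works of [2, 6] handle noise with communication polylogarithmic in $1/\varepsilon$, but they multiply the optimal risk by a constant. The work of [8] matches the optimal risk at a cost proportional to the optimal number of mistakes. The work of [11] studies distributed $\varepsilon$-approximations, which preserve the risk of every hypothesis. The recent work of [17] studies halfspaces under a cost that accounts for spatial distance.

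The agnostic lower bounds in [12, 8] reduce from two-party set disjointness and give exponent $1$. We borrow their device of evaluating the learner's output in order to solve a decision problem.

### 2.2 Communication Lower Bounds

Our inequality is a corruption bound in the sense of [15]. Its use of the triangle inequality along a path of input values comes from the lower bound for approximating $\ell_\infty$ distances in [3]. Those proofs condition on a variable that makes the parties' inputs independent. In our construction, such a variable would reveal all the large entries of the inputs.

We instead remove one input coordinate at a time. The central step is a weighted, exact version of the union-and-intersection step of Frankl and Rödl [9]. Combining it with a potential function yields a bound that tolerates two-sided error.

## 3 Agnostic Learning from Distributed Data

This section fixes the model and defines the exponent that we determine.

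### 3.1 Protocols

A class $H\subseteq\{0,1\}^X$ is known to $k$ parties. A dataset $D$ of $n$ labeled examples is divided arbitrarily among them, and repetitions are allowed. We write $D(E)$ for the fraction of examples in a set $E$, and $\mathrm{err}(h)$ for the fraction misclassified by $h$. The hypothesis $h^*$ minimizes $\mathrm{err}$ over $H$.

The parties share random coins and write on a common blackboard. As in [12], writing one bit or one of one's own examples costs one unit. The cost of a protocol is its worst-case total.

An *$\varepsilon$-learner* is a protocol whose transcript and coins determine a classifier $h:X\to\{0,1\}$ such that, on every input,

$$\mathbb P\big[\mathrm{err}(h)\le \mathrm{err}(h^*)+\varepsilon\big]\ge 2/3 . \tag{1}$$

The classifier need not belong to $H$. Rounds and local computation are unrestricted.

### 3.2 Growth and Communication Exponents

A class has *growth exponent* $d$ if it induces $O(m^d)$ labelings on every set of $m$ points. By Sauer's lemma, a class of VC dimension $d$ has growth exponent $d$.

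The *communication exponent* $e_k(d)$ is the infimum of the numbers $e$ such that every class of growth exponent $d$ has $k$-party $\varepsilon$-learners of cost $O(\varepsilon^{-e}+\log n)$. Constants may depend on the class and on $k$. The notation $\tilde O$ hides powers of $\log(1/\varepsilon)$.

## 4 Bounds for Agnostic Learning from Distributed Data

We begin with the known upper bound and remove its slack. We then state the three-party inequality and the lower bound that it implies.

### 4.1 Uniform Surrogate Bound

In the protocol of [12], each party sends a subsample that preserves the risk of every $h\in H$ to within $O(\varepsilon)$. The discrepancy bound of [14] provides such subsamples and gives

$$e_k(d)\le 2-\frac{2}{d+1} . \tag{2}$$

### 4.2 Over-Estimation of the Uniform Surrogate Bound

Let $D_g$ be any surrogate dataset, and suppose that $h$ does at least as well as $h^*$ on $D_g$. Divide their disagreement region into $E^+=\{(x,y):h(x)\ne y=h^*(x)\}$ and $E^-=\{(x,y):h(x)=y\ne h^*(x)\}$. The excess risk equals $D(E^+)-D(E^-)$, and $D_g(E^+)\le D_g(E^-)$. Hence

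$$\mathrm{err}(h)-\mathrm{err}(h^*)\le |D(E^+)-D_g(E^+)|+|D(E^-)-D_g(E^-)| . \tag{3}$$

This is the excess-risk form of the idea in [4]. When the disagreement region has mass at most $t$, where $t\ge\varepsilon$, a surrogate of size $\tilde O(t/\varepsilon^2)$ makes the right side $O(\varepsilon)$. It remains to choose among $\tilde O(t^{-d})$ hypotheses, one from each neighborhood of diameter $t$. Supplementary Materials S1.1 does this at cost $\tilde O(t^{-(d+1)/2}+t/\varepsilon^2)$.

**Theorem 4.1.** *For every fixed $k$, every class of growth exponent $d\ge1$ has a $k$-party $\varepsilon$-learner of cost $\tilde O\big((1/\varepsilon)^{2-4/(d+3)}\big)+O(\log n)$.*

### 4.3 Three-Party Bound

We now define a decision problem in which party $l\in\{1,2,3\}$ holds an integer vector $z^l$. Each column $(z^1_i,z^2_i,z^3_i)$ will correspond to one hypothesis.

**Definition 4.1.** *Fix integers $\Lambda\ge2$ and $J\ge1$, and let $\kappa=\Lambda^J$. Let $G_0$ consist of the six signed unit vectors of $\mathbb Z^3$. For $1\le j\le J$, let*

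$$G_j=\big\{\Lambda^{j-1}u:\ u\in\mathbb Z^3,\ \|u\|_\infty\le\Lambda,\ u_1+u_2+u_3=0\big\} . \tag{4}$$

*For each $0\le j\le J$, the distribution $\mu$ places mass $p_j=\Lambda^{-2j}/32$ on every element of $G_j$, with masses added where the sets overlap. The remaining mass goes to $(0,0,0)$.*

*The synthetic distribution $P_g$ consists of $m$ independent columns drawn from $\mu$. The distribution $P_i$ is the same, except that column $i$ equals $(\kappa,0,0)$. The real distribution is $P_r=\frac1m\sum_iP_i$.*

Since $|G_j|\le7\Lambda^2$ for $j\ge1$, the prescribed masses total less than $1/2$. For $\omega\sim\mu$, we have

$$\mu(0,0,0)\ge\tfrac12,\qquad \mathbb E\,\omega_l^2\le J\Lambda^2,\qquad \omega_1+\omega_2+\omega_3\in\{-1,0,1\}, \tag{16'}$$

and the last sum has mean zero. We refer to these three facts as the *moment properties* of $\mu$. A discriminator that sees the column sums separates $P_g$ from $P_r$ perfectly. The next theorem says that the discriminators computed by short protocols do not.

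**Theorem 4.2.** *There is an absolute constant $B$ with the following property. Let $\delta=1/(\kappa^2\Lambda^2B^J)$. Every deterministic three-party protocol with*

$$P_g[\text{accept}]+P_r[\text{reject}]\le10^{-3} \tag{5}$$

*has at least $\exp(\delta m/2)$ transcripts.*

The proof is in Supplementary Materials S1.2.

### 4.4 Lower Bound for Learning

Let $q$ be a prime and let $r\ge2$ be even. Let $X_q$ be the set of polynomials over $\mathbb F_q$ in $d$ variables of total degree less than $r$. For $a\in\mathbb F_q^d$, define

$$h_a(x)=\mathbb I[x(a)=0],\qquad x\in X_q . \tag{6}$$

The class $H_{d,r}$ contains these hypotheses for all primes $q$. Its domain is the disjoint union of the sets $X_q$, and each hypothesis is zero outside its own $X_q$.

**Theorem 4.3.** *Let $d\ge2$ be an integer, let $r\ge2$ be even, and let $\gamma>0$. The class $H_{d,r}$ has growth exponent $d$, and $H_{d,2}$ has VC dimension at most $d$. For all sufficiently small $\varepsilon$, every three-party $\varepsilon$-learner for $H_{d,r}$ has cost at least*

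$$(1/\varepsilon)^{\,2-\frac{4}{d+3-2/r}-\gamma} \tag{7}$$

*on datasets of size polynomial in $1/\varepsilon$.*

The proof is in Supplementary Materials S1.3. Further parties can be given empty datasets. Letting $r$ grow and applying Theorem 4.1, we obtain the exact exponent.

**Corollary 4.4.** *For all integers $k\ge3$ and $d\ge2$,*

$$e_k(d)=2-\frac{4}{d+3} . \tag{8}$$

For $d=1$, the formula gives the exponent $1$ already known from [12, 8].

## 5 Discussion

### 5.1 Factors Influencing the Communication Cost

A learner facing our construction has two ways to succeed. It can locate the one good hypothesis, which Theorem 4.2 makes expensive. It can also leave the class and combine many small random advantages. This requires a classifier with a long description, and hence a long transcript. Increasing $\kappa$ makes the first route cheaper and the second more expensive. The lower bound is obtained where the two costs meet.

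| Growth exponent $d$ | Previous range for $e_k(d)$ | Value for $k\ge3$ |
|---|---|---|
| 2 | $[1,\ 4/3]$ | $6/5$ |
| 3 | $[1,\ 3/2]$ | $4/3$ |
| 5 | $[1,\ 5/3]$ | $3/2$ |
| 13 | $[1,\ 13/7]$ | $7/4$ |

### 5.2 Scope

Corollary 4.4 concerns the supremum over classes of a given growth exponent. If classes are indexed by VC dimension $d$ instead, our theorems place the exponent between $2-4/(d+2)$ and $2-4/(d+3)$.

For two parties, Theorem 4.1 shows that Eq. (2) is not tight for randomized protocols when $d\ge2$. Our lower bound uses the third party and makes no claim about that case. We also make no claim about computational efficiency.

## 6 Conclusion

We have determined the communication exponent of distributed agnostic learning for every fixed number of parties from three on. Restricting attention to disagreement regions lowers the previous exponent, and the three-party bound shows that no further reduction is possible. The inequality in Theorem 4.2 requires no independence between the parties, so its proof may be useful for other problems in which their inputs nearly cancel.

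## S1 Supplementary Materials

### S1.1 Proof of Theorem 4.1

We assume that $1/\varepsilon$ is an integer and achieve excess risk $5\varepsilon$, which suffices after rescaling. Put $t=\varepsilon^{4/(d+3)}\ge\varepsilon$ and $L=\log_2(2/\varepsilon)$.

We use four published facts. The first three concern any set family of finite VC dimension, with constants depending on that dimension.

- **(F1)** For any distribution, some $O(L/t)$ points of its support meet every member of mass greater than $t$ [10].
- **(F2)** With probability $0.99$, a random sample of size $O(tL/\varepsilon^2)$ estimates, to within $\varepsilon$, the mass of every member of mass at most $t$ [13].
- **(F3)** Any $M$ members divide the domain into $(M+1)^{O(1)}$ cells ([1] and Sauer's lemma).
- **(F4)** Let $G$ have $K$ rows of independent random signs, and let $\zeta$ be a standard Gaussian vector. Every bounded set $Y$ satisfies [18, Theorem 9.1.1]
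$$\mathbb E\sup_{y\in Y}\big|\|Gy\|_2-\sqrt K\|y\|_2\big|=O\big(\mathbb E\sup_{y\in Y}|\langle\zeta,y\rangle|\big).$$

#### S1.2.0 The shortlist

The parties announce their sample sizes. Each publishes a set as in (F1), for the disagreement regions of $H$ and its own data. Group the hypotheses by their labels on the published points. There are at most $M=\tilde O(t^{-d})$ groups, and two hypotheses in one group disagree on at most a $t$ fraction of $D$.

The parties then publish a uniform sample $D_g$ from $D$ of size $O(tL/\varepsilon^2)$. The shortlist $V$ contains a minimizer of the risk on $D_g$ from each group. By (F2) and Eq. (3), with probability $0.99$ the best member $h^\circ$ of $V$ has excess risk at most $2\varepsilon$.

**Phases.** The protocol continues in phases $\Delta=1,\frac12,\frac14,\dots$. At the start of a phase, $V$ contains $h^\circ$ and every member of $V$ has risk at most $\mathrm{err}(h^\circ)+\Delta$. Once $\Delta\le\varepsilon$, any member is output. There are at most $L$ phases.

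Fix $h_0\in V$ and let $S_h=\{x:h(x)\ne h_0(x)\}$. Define

$$s(x)=D(\{(x,1-h_0(x))\})-D(\{(x,h_0(x))\}).$$

Flipping $h_0$ at each $x$ with probability $g(x)$ lowers its risk by $\langle s,g\rangle$. In particular, $s(S_h)=\mathrm{err}(h_0)-\mathrm{err}(h)$. A phase either ends the protocol or estimates every $s(S_h)$ to within $\Delta/8$.

**Step 1: cover.** Each party announces $\lceil1/t\rceil$ members of $V$, each time choosing the $S_h$ that covers the most of its uncovered examples. Let $W$ be the union of all the announced regions. The successive gains do not increase, so every $S_h\setminus W$ contains at most a $t$ fraction of each party's examples.

By Bernstein's inequality, a fresh sample of size $O(tL/\varepsilon^2)$ estimates every $s(S_h\setminus W)$ to within $\Delta/16$, except with probability $1/(100L)$.

Let $U_x=(\mathbb I[x\in S_h])_{h\in V}$. It remains to estimate $v=\sum_{x\in W}s(x)U_x$, which is a sum of $k$ locally known vectors.

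Let $\pi$ be the equal mixture of the uniform distributions on the announced hypotheses and on $V$. Put $\tau(x)=\frac12\mathbb P_{h\sim\pi}[x\in S_h]$. Flipping with probability $\tau$ is a mixture of members of $V$, so

$$\langle s,\tau\rangle\ge s(S_{h^\circ})-\Delta . \tag{S1}$$

On $W$ we have $\tau(x)\ge\frac14\big(\frac{t}{2k}+\frac{\|U_x\|_2^2}{M}\big)\ge\|U_x\|_2\sqrt{t/(8kM)}$. Define

$$\mathcal K=\mathrm{conv}\big(\{0\}\cup\{\pm\Delta U_x/\tau(x):x\in W\}\big).$$

This set lies in the ball of radius $R=\Delta\sqrt{8kM/t}$, and by (F3) it has $e^{O(L)}$ vertices. Its points are the vectors produced by suitably weighted synthetic datasets.

**Step 2: fit synthetic data.** Let $K=\lceil CL^2\sqrt{M/t}\rceil$ for a large constant $C$. Draw a public $K\times|V|$ sign matrix $G$. With $O(KL)$ bits, the parties publish a vector $b$ with $\|b-Gv\|_2\le\Delta$.

*Case 1: no $\hat v\in\mathcal K$ has $\|b-G\hat v\|_2\le\Delta$.* By convex separation, some publicly computable $\beta$ satisfies

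$$\langle\beta,b\rangle>\max_{\hat v\in\mathcal K}\langle\beta,G\hat v\rangle+\Delta\|\beta\|_2 .$$

Put $\xi(x)=\langle\beta,GU_x\rangle\,\mathbb I[x\in W]$. Then

$$\langle s,\xi\rangle=\langle\beta,Gv\rangle>\Delta\max_{x\in W}|\xi(x)|/\tau(x).$$

After rescaling $\xi$, we have $|\xi|\le\tau$ and $\langle s,\xi\rangle\ge\Delta$. The function $g=\tau+\xi$ takes values in $[0,1]$, and Eq. (S1) gives $\langle s,g\rangle\ge s(S_{h^\circ})$.

The average of the indicators of $\{g\ge j\varepsilon\}$, for $1\le j\le1/\varepsilon$, is within $\varepsilon$ of $g$. Flipping $h_0$ on one of these sets therefore gives risk at most $\mathrm{err}(h^\circ)+\varepsilon$. With $O(L/\varepsilon)$ bits, the parties evaluate all these classifiers to within $\varepsilon$. They output the best one and stop.

*Case 2: such a $\hat v$ exists.* Fix one publicly and put $y=v-\hat v$. Then $\|Gy\|_2\le2\Delta$ and $\|v\|_2\le\|y\|_2+R$. Apply (F4) to $Y=v-\mathcal K$, followed by Markov's inequality. Except with probability $1/(100L)$,

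$$\sqrt K\|y\|_2\le2\Delta+O(L)\big(\|y\|_2+R\sqrt L\big).$$

For large $C$, this gives $\|y\|_2=O(RL^{3/2}/\sqrt K)$.

**Step 3: correct the fit.** With a fresh sign matrix $G'$, the parties publish $G'v$ to the same precision and subtract $G'\hat v$. As in [5], they estimate $y$ by $G'^{\top}G'y/K$. By Hoeffding's inequality, except with probability $1/(100L)$, every coordinate has error at most

$$O\big(\|y\|_2\sqrt{L/K}\big)+\Delta/\sqrt K=O(RL^2/K)+\Delta/\sqrt K\le\Delta/16 .$$

Every $s(S_h)$ is now known to within $\Delta/8$. Keeping the hypotheses whose estimates are within $\Delta/4$ of the largest one restores the invariant for $\Delta/2$.

The total failure probability is at most $0.04$. The cost is $\tilde O(t/\varepsilon^2+t^{-(d+1)/2})+O(\log n)$, and both powers equal $(1/\varepsilon)^{2-4/(d+3)}$. □

### S1.2 Proof of Theorem 4.2

#### S1.2.1 Tiles and splits

The three marginals of $\mu$ coincide. Let $\Omega$ be their support, which contains $0$ and $\kappa$. Norms of functions on $\Omega^m$ are taken under the product of this marginal, and $\|\cdot\|$ denotes the $L_4$ norm.

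A *tile* is a function $T(z)=f_1(z^1)f_2(z^2)f_3(z^3)$ with nonnegative factors. We write $P_g(T)$ and $P_i(T)$ for its expectations. Its *norm* and *potential* are

$$N(T)=\|f_1\|\,\|f_2\|\,\|f_3\|,\qquad \Phi(T)=P_g(T)\ln\frac{N(T)}{P_g(T)},$$

with $\Phi(T)=0$ if $P_g(T)=0$. We will prove that every tile satisfies

$$\sum_{i=1}^mP_i(T)\ \ge\ \frac1{100}\Big(m\,P_g(T)-\frac{\Phi(T)}{\delta}\Big). \tag{S2}$$

A *split* of $T$ is a finite family of tiles $T_u$ on the first $m-1$ columns such that

$$\sum_uT_u(z)=\mathbb E_{\omega\sim\mu}T(z,\omega)\qquad\text{for every } z\in(\Omega^{m-1})^3.$$

A split preserves the total of $P_g$ and of each $P_i$ with $i<m$. For any finite family of tiles, the log-sum inequality gives

$$\sum_u\Phi(T_u)\le\Big(\sum_uP_g(T_u)\Big)\ln\frac{\sum_uN(T_u)}{\sum_uP_g(T_u)} . \tag{S3}$$

Eq. (S2) is homogeneous, and it is trivial when $P_g(T)=0$. We may therefore assume $P_g(T)>0$ and $\|f_1\|=\|f_2\|=\|f_3\|=1$.

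Let $f_{l,a}$ be the section of $f_l$ with last entry $a$. The *plain split* consists of the tiles

$$T_\omega=\mu(\omega)\,f_{1,\omega_1}\otimes f_{2,\omega_2}\otimes f_{3,\omega_3}.$$

Write $n_l=\|f_{l,\omega_l}\|$ for $\omega\sim\mu$, so that $\mathbb E\,n_l^4=1$. For $x\ge0$, we have $3x^4+1-4x^3=(x-1)^2(3x^2+2x+1)\ge(x-1)^2$. Hence

$$\sum_\omega N(T_\omega)=\mathbb E[n_1n_2n_3]\le\frac13\sum_l\mathbb E\,n_l^3\le1-\frac1{12}\sum_l\mathbb E(n_l-1)^2 . \tag{S4}$$

Call $T$ *rigid* if every split has total norm greater than $1-\delta$. For a rigid tile, Eq. (S4) shows that

$$\mu(\omega)\ge p\ge1200\,\delta\quad\Longrightarrow\quad\big|\,\|f_{l,\omega_l}\|-1\big|\le\sqrt{12\delta/p}\le0.1\ \text{ for all } l. \tag{S5}$$

#### S1.2.2 Sections of a rigid tile are close

Define the pseudo-metrics $\rho_l(a,b)=\|f_{l,a}^2-f_{l,b}^2\|_2$. For nonnegative functions $u,v$, put $\Gamma(u,v)=\|u\|+\|v\|-\|u+v\|\ge0$.

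**Lemma S1.** *Let $\alpha=\|u\|$, $\beta=\|v\|$ and $\rho=\|u^2-v^2\|_2$. Then*

$$4\|u+v\|^3\,\Gamma(u,v)\le7\rho^2\quad\text{and}\quad 6\rho^2\le4(\alpha+\beta)^3\,\Gamma(u,v)+7(\alpha^2-\beta^2)^2 .$$

*Proof.* For $x,y\ge0$, the quantity

$$8(x^4+y^4)-(x+y)^4=(x-y)^2(7x^2+10xy+7y^2)$$

lies between $6(x^2-y^2)^2$ and $7(x^2-y^2)^2$. Apply this pointwise to $u,v$ and integrate. Then apply it to $\alpha,\beta$ and subtract. This gives

$$6\rho^2-7(\alpha^2-\beta^2)^2\le(\alpha+\beta)^4-\|u+v\|^4\le7\rho^2 .$$

By the mean value theorem, the middle term lies between $4\|u+v\|^3\Gamma(u,v)$ and $4(\alpha+\beta)^3\Gamma(u,v)$. □

**Lemma S2.** *There is an absolute constant $A\ge1$ with the following property. Let $T$ be rigid and let $\{l,l',l''\}=\{1,2,3\}$. Suppose that $\omega\ne\omega'$ both have mass at least $p\ge1200\delta$ and that $\omega_{l''}=\omega'_{l''}$. Then*

$$\rho_l(\omega_l,\omega'_l)\le A\Big(\rho_{l'}(\omega_{l'},\omega'_{l'})+\sqrt{\delta/p}\Big).$$

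*Proof.* Let $\phi,\phi'$ be the two sections of party $l$, and let $\psi,\psi'$ be those of party $l'$. Let $\chi$ be the common section of party $l''$. By Eq. (S5), all five norms lie in $[0.9,1.1]$.

Write $\rho_\phi$ and $\rho_\psi$ for the two distances in the statement. We always have $\rho_\phi\le\|\phi\|^2+\|\phi'\|^2<3$. Taking $A\ge12$, we may assume $\rho_\psi\le1/4$.

Put $\psi_0=\frac12\min(\psi,\psi')$. Then

$$\phi\otimes\psi+\phi'\otimes\psi'=(\phi+\phi')\otimes\psi_0+\phi\otimes(\psi-\psi_0)+\phi'\otimes(\psi'-\psi_0), \tag{S6}$$

and every factor on the right is nonnegative. In the plain split, lower the coefficients $\mu(\omega)$ and $\mu(\omega')$ by $p$. Then add the three terms on the right of Eq. (S6), each multiplied by $p\chi$. The result is again a split, and its total norm has changed by

$$p\|\chi\|\Big[\|\phi\|\,\Gamma(\psi_0,\psi-\psi_0)+\|\phi'\|\,\Gamma(\psi_0,\psi'-\psi_0)-\|\psi_0\|\,\Gamma(\phi,\phi')\Big]. \tag{S7}$$

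The plain split has total norm at most $1$. By rigidity, Eq. (S7) exceeds $-\delta$.

Pointwise,

$$0\le(\psi-\psi_0)^2-\psi_0^2=\psi\,(\psi-\min(\psi,\psi'))\le|\psi^2-\psi'^2|,$$

and likewise for $\psi'$. By the first inequality of Lemma S1, the first two terms in the bracket are $O(\rho_\psi^2)$. Moreover, $\|2\psi_0\|^2\ge\|\psi\|^2-\rho_\psi\ge0.56$, so $\|\psi_0\|\ge1/3$. It follows that

$$\Gamma(\phi,\phi')=O(\rho_\psi^2+\delta/p).$$

By Eq. (S5), $(\|\phi\|^2-\|\phi'\|^2)^2=O(\delta/p)$. The second inequality of Lemma S1 now gives $\rho_\phi^2=O(\rho_\psi^2+\delta/p)$. All the implied constants are absolute. □

We set $B=(2400A^2)^2$. In particular, $p_j\ge1200\delta$ for all $j\le J$.

**Lemma S3.** *If $T$ is rigid, then $\rho_1(0,\kappa)\le0.01$.*

*Proof.* Let $\sigma_j$ be the maximum of $\rho_l(0,\pm\Lambda^j)$ over all parties and both signs. Applying Lemma S2 to the zero column and a signed unit vector gives $\sigma_0\le A\sqrt{32\delta}$.

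Let $j\ge1$, $\lambda=\pm\Lambda^{j-1}$ and $0\le u<\Lambda$. Listed in the order $(l,l',l'')$, the columns

$$(u\lambda,\ 0,\ -u\lambda)\qquad\text{and}\qquad((u+1)\lambda,\ -\lambda,\ -u\lambda)$$

belong to $G_j$ and agree in their third entry. Lemma S2 gives

$$\rho_l(u\lambda,(u+1)\lambda)\le A\big(\sigma_{j-1}+\sqrt{32\delta}\,\Lambda^j\big).$$

Summing over $u$ gives $\sigma_j\le A\Lambda(\sigma_{j-1}+\sqrt{32\delta}\,\Lambda^j)$. By induction, $\sigma_j\le\sqrt{32\delta}\,(2A\Lambda)^{j+1}$. Therefore

$$\sigma_J\le\sqrt{32}\,(2A)^{J+1}B^{-J/2}\le\sqrt{32}/600<0.01. \qquad\square$$

#### S1.2.3 Removing one column

**Lemma S4.** *If $P_m(T)<P_g(T)/100$, then some split satisfies $\sum_u\Phi(T_u)\le\Phi(T)-\delta P_g(T)$.*

*Proof.* If $T$ is not rigid, take a split of total norm at most $1-\delta$ and apply Eq. (S3).

Suppose that $T$ is rigid. Consider the region $E=\{f_{1,\kappa}<f_{1,0}/2\}$, on which two sections of the first party disagree. On $E$ we have $f_{1,0}^2\le\frac43(f_{1,0}^2-f_{1,\kappa}^2)$. By Lemma S3, $\|f_{1,0}\mathbb I_E\|\le0.12$.

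In the plain split, cut the tile $T_{(0,0,0)}$ into its part on $E$ and its part $T''$ outside $E$. Outside $E$ we have $f_{1,0}\le2f_{1,\kappa}$, so

$$w:=\frac{P_g(T'')}{P_g(T)}\le\frac{2P_m(T)}{P_g(T)}\le0.02 .$$

Also, $N(T'')\le1$. By Eqs. (S4) and (S5) and the bound $\mu(0,0,0)\ge1/2$, the tiles other than $T''$ have total norm at most

$$1-\tfrac12(0.9-0.12)(0.9)^2<\tfrac34 .$$

Apply Eq. (S3) separately to those tiles and to $T''$. This yields

$$\sum_u\Phi(T_u)-\Phi(T)\le P_g(T)\Big[w\ln\frac1w+(1-w)\ln\frac{3/4}{1-w}\Big].$$

For $w\le0.02$, the bracket is at most $0.1-0.28$, which is less than $-\delta$. □

We now prove Eq. (S2) by induction on $m$. For $m=0$, a tile is a constant and $\Phi=0$. For $m\ge1$ there are two cases.

- If $P_m(T)\ge P_g(T)/100$, use the plain split. By Eqs. (S3) and (S4), its total potential is at most $\Phi(T)$. Sum the induction hypothesis over its tiles and add $P_m(T)$.
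- Otherwise, sum the induction hypothesis over the split from Lemma S4. The decrease in potential supplies the missing term $P_g(T)/100$.

Finally, consider a deterministic protocol with $Q$ transcripts that satisfies Eq. (5). The inputs producing a given transcript form a product set. Its indicator is a tile of norm at most $1$. The potentials of the rejecting transcripts therefore sum to at most the entropy of the transcript under $P_g$, which is at most $\ln Q$.

Summing Eq. (S2) over the rejecting transcripts and dividing by $m$ gives

$$10^{-3}\ge P_r[\text{reject}]\ge\frac1{100}\Big(0.999-\frac{\ln Q}{\delta m}\Big).$$

Hence $\ln Q\ge\delta m/2$. □

### S1.3 Proof of Theorem 4.3

#### S1.3.1 The hypothesis class

Over any field, $\ell$ polynomials of degree at most $r-1$ in $d$ variables have at most $\binom{\ell(r-1)+d}{d}$ zero-patterns [16]. Summing this bound over the components $X_q$ that meet a given finite set shows that $H_{d,r}$ has growth exponent $d$.

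For $r=2$, each hypothesis is the indicator of a $d$-dimensional linear subspace of some $X_q$. A shattered set lies in one such subspace and is linearly independent, so it has at most $d$ elements.

Fix $q$ and let $x$ be uniform on $X_q$. The values of $x$ at any $r$ distinct points are independent and uniform. Indeed, for each of these points, some product of $r-1$ affine functions is nonzero there and vanishes at the others. Consequently, the functions

$$w_a(x)=\mathbb I[x(a)=0]-\mathbb I[x(a)=1],\qquad a\in\mathbb F_q^d,$$

are symmetric and $r$-wise independent, with $\mathbb E\,w_a^2=2/q$.

#### S1.3.2 From columns to datasets

Take $m=q^d$ columns, indexed by $a\in\mathbb F_q^d$, and let $\Lambda$ be a multiple of $4$. Party $l$ computes $F_l=\sum_az^l_aw_a$. For each $x\in X_q$, it holds $|F_l(x)|$ copies of $x$, labeled $1$ if $F_l(x)>0$ and $0$ otherwise. Party 1 also holds $\kappa/4$ copies of $(x,0)$ for every $x\in X_q$.

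For an arbitrary classifier $h$, put $\theta=q\,\mathbb E\,h$ and $\beta_a=q\,\mathbb E[hw_a]$. Let $s=z^1+z^2+z^3$. The improvement of $h$ over the constant classifier $0$, suitably scaled, is

$$\mathrm{score}(h):=\frac{qn}{|X_q|}\big(\mathrm{err}(0)-\mathrm{err}(h)\big)=\langle s,\beta\rangle-\frac{\kappa\theta}{4}. \tag{S8}$$

By pairwise independence, $\mathrm{score}(h_a)=s_a-\kappa/4$. Under $P_r$, some hypothesis therefore has score $3\kappa/4$. Under $P_g$, a fixed classifier is very unlikely to have a comparable score.

**Lemma S5.** *If $\kappa\ge16rq^{1/r}$, then every fixed $h:X_q\to\{0,1\}$ satisfies*

$$P_g\big[\mathrm{score}(h)\ge\kappa/4\big]\le\exp\Big(-\frac{\kappa^2q^{1-2/r}}{512r^2}\Big).$$

*Proof.* We adapt the usual moment proof of the level-one inequality. For $c\in\mathbb R^m$, write $[c]=\max(\|c\|_2/\sqrt q,\ \|c\|_\infty)$.

Expand $\mathbb E(\sum_ac_aw_a)^r$. Only terms in which every index appears an even number of times survive. Group them by the induced partition of the $r$ positions. There are at most $r^r$ partitions, and a block of size $j$ contributes at most $\frac2q\sum_a|c_a|^j\le2[c]^j$. Thus $\|\sum_ac_aw_a\|_{L_r}\le2r[c]$. Hölder's inequality gives

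$$\langle c,\beta\rangle\le q\,(\theta/q)^{1-1/r}\cdot2r[c]\le R\,[c],\qquad R:=2r(1+\theta)q^{1/r}. \tag{S9}$$

Write $\beta=\beta'+\beta''$, where $\beta'$ keeps the $q$ entries of largest absolute value. Taking $c=\mathrm{sign}(\beta')$ in Eq. (S9) gives $\|\beta'\|_1\le R$, and hence $\|\beta''\|_\infty\le R/q$. Taking $c=\beta''$ gives

$$\|\beta''\|_2^2\le R\max\big(\|\beta''\|_2/\sqrt q,\ R/q\big),$$

so $\|\beta''\|_2\le R/\sqrt q$.

Under $P_g$, the entries of $s$ are independent, centered and bounded by $1$. In particular, $\langle s,\beta'\rangle\le R\le\kappa(1+\theta)/8$. By Eq. (S8), a score of at least $\kappa/4$ requires $\langle s,\beta''\rangle\ge\kappa(1+\theta)/8$. Hoeffding's inequality bounds the probability of this event as claimed. □

#### S1.3.3 Choice of parameters

Put $b=d+1-2/r$ and fix $\eta>0$. Choose the constant $\Lambda$ so large that $d\ln B/\ln\Lambda\le\eta$. Let $\kappa=\Lambda^J$ be the least power of $\Lambda$ with

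$$\kappa\ge16r\,q^{(d-1+2/r)/4}.$$

Constants below depend on $d$, $r$ and $\eta$. Since $2/r\le d-1$, Lemma S5 applies and $\kappa=O(q^{(d-1)/2})$. We also have $J=O(\log q)$ and $B^J=O(q^\eta)$. Therefore

$$\kappa^2q^{1-2/r}=\Theta(q^{b/2}),\qquad \delta m=\Omega(q^{b/2-\eta}). \tag{S10}$$

Given a small $\varepsilon$, let $q$ be the largest prime with $q^{(b+2)/4}\ln q\le1/\varepsilon$. By Bertrand's postulate, $q=(1/\varepsilon)^{4/(b+2)-o(1)}$. All the datasets constructed above have size $q^{O(1)}$.

By orthogonality, $\mathbb E_x|F_l(x)|\le\sqrt{2/q}\,\|z^l\|_2$. Under $P_r$, the moment properties of $\mu$ give

$$\mathbb E\|z^l\|_2^2\le mJ\Lambda^2+\kappa^2=O(q^d\log q).$$

By Markov's inequality, with probability at least $1-10^{-4}$ we have $n=O(|X_q|\,q^{(d-1)/2}\sqrt{\log q})$. On this event, for large $q$, an excess risk of $\varepsilon$ lowers the score by at most

$$\frac{\varepsilon qn}{|X_q|}=O\Big(\frac{q^{(d-1+2/r)/4}}{\sqrt{\log q}}\Big)\le\frac\kappa2 . \tag{S11}$$

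#### S1.3.4 The reduction

Suppose that an $\varepsilon$-learner has cost at most $C$ on these datasets. The parties run it ten times independently. They compute the score of each output exactly by exchanging mistake counts, and they accept if some score is at least $\kappa/4$.

Examples and counts can be encoded with $O(\log q)$ bits each. For fixed coins, the number of transcripts and the number of possible output classifiers are therefore both at most $\exp(O((C+1)\log q))$.

Under $P_r$, Eq. (S11) shows that the parties reject with probability at most $10^{-4}+3^{-10}$. Under $P_g$, Lemma S5 and a union bound over the possible outputs show that they accept with probability at most

$$\exp\big(O((C+1)\log q)-\Omega(q^{b/2})\big).$$

If this quantity exceeds $10^{-4}$, then $(C+1)\log q=\Omega(q^{b/2})$. Otherwise, some fixed choice of coins satisfies Eq. (5). Theorem 4.2 and Eq. (S10) then give $(C+1)\log q=\Omega(q^{b/2-\eta})$.

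In both cases,

$$C\ge(1/\varepsilon)^{\frac{2b-4\eta}{b+2}-o(1)} .$$

Since $\frac{2b}{b+2}=2-\frac4{d+3-2/r}$ and $b+2\ge4$, taking $\eta=\min(\gamma,1)/2$ proves Eq. (7). □
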